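# The Kreĭn–Nudelman extension of the scalar Lanczos recursion is asymptotically transparent exactly in spectral dimensions one and three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lanczos approximations of $B^T(A+sI)^{-1}B$, where $A$ is a bounded nonnegative self-adjoint operator, $B$ is a single vector, and the recursion runs in exact arithmetic without terminating. Druskin and Zimmerling close the recursion with a Kreĭn–Nudelman condition $\varphi+\phi\sqrt s$, meant to absorb the wave reflected by the truncation. We ask for which problems the absorption can be complete. Call a termination transparent if, at shifts of the order of the smallest Ritz value, its error becomes negligible against both the Gauß and the Gauß–Radau error. Assuming no regularity of the spectral measure $\mu$, we prove that transparent Kreĭn–Nudelman parameters exist if and only if $\mu[0,\lambda]$ varies regularly at $0$ with index $d/2$, where $d=1$ or $d=3$. The parameters then have a closed form. A branch cut is neither necessary nor sufficient. We also give a parameter-free Bessel termination that is transparent whenever $\mu[0,\lambda]$ varies regularly with a positive index.

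**Keywords** Lanczos · Quadrature · Stieltjes string · Kreĭn–Nudelman · Regular variation

## 1 Introduction

### 1.1 Problem statement

Let $A\ge0$ be a bounded self-adjoint operator, such as a finite-difference operator on an infinite grid, and let $B$ be a unit vector. We are interested in the transfer function
$$F(s)=B^T(A+sI)^{-1}B=\int\frac{d\mu(\lambda)}{\lambda+s}.$$
Throughout, $\mu$ has infinite support and arithmetic is exact. We say that $\mu$ has *(spectral) dimension* $d\in(0,\infty)$ if $\mu[0,\lambda]>0$ for $\lambda>0$ and
$$\lim_{\lambda\downarrow0}\frac{\mu[0,t\lambda]}{\mu[0,\lambda]}=t^{d/2}\qquad\text{for all }t>0.$$
A general measure need not have a dimension.

The first $m$ Lanczos steps determine the first $m$ masses of a Stieltjes string. The Gauß and Gauß–Radau quadratures fix or free its end, and averaging them reduces the error for continuous spectra [3]. Druskin and Zimmerling [1], following Kreĭn and Nudelman [4], instead attach the admittance $\varphi+\phi\sqrt s$. They motivate it by outgoing spherical waves, fit $\phi,\varphi$ numerically, and ask for closed forms. Their later paper [2] takes $\varphi=0$ and maximizes the absorbed energy. Terminators also have a long history in physics [5, 6]. Error estimates for them, under hypotheses on the recurrence coefficients, are given in [7].

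Here we reverse the question and ask what the success of the Kreĭn–Nudelman condition implies about $(A,B)$. Success means an unbounded gain over both classical quadratures as $m\to\infty$. On a fixed interval of shifts this never happens (Proposition 1). We therefore use shifts of the order of the smallest Ritz value. Our main result (Proposition 4) is that on this scale **an unbounded gain is attainable if and only if $\mu$ has dimension $1$ or $3$.** The parameters may depend on $m$ in any way, and the existence of a dimension is part of the conclusion. For the condition of [2], only dimension $1$ remains.

This is a kind of Huygens principle for the Lanczos algorithm. It is classical that the first-order radiation condition is exact for radial waves in dimensions one and three; see [8] for this condition and its higher-order versions. The links between regular variation, strings and Bessel limits are also known [9, 10, 11], and Section 3 builds on them. The principal new step is the converse, in which neither a scaling law nor a limit is given in advance.

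Section 2 expresses quadrature errors as reflections. Section 3 constructs a termination that is transparent in every dimension. It also shows that, when a dimension exists, transparency is equivalent to an unbounded gain in a weighted maximum norm over the right half-plane. Section 4 proves the main result, and Section 5 gives examples.

### 1.2 Notation

We write $a_m\sim b_m$ if $a_m/b_m\to1$, and $a_m\asymp b_m$ if this ratio stays between positive constants. The modified Bessel functions are $I_\nu$ and $K_\nu$. For regular variation we refer to [12].

A *terminator* is a nonzero function
$$H(s)=c_0+c_1s+\int_{(0,\infty)}\frac{s}{s+t}\,d\rho(t),\qquad c_0,c_1\ge0,\quad\rho\ge0,$$
or equivalently the reciprocal of a nonzero Stieltjes function [13]. On $(0,\infty)$, both $H(s)$ and $s/H(s)$ are nondecreasing. For $\Im s>0$ we have $0\le\arg H(s)\le\arg s$. Taking the real part of $e^{-i\arg(s)/2}H(s)$ gives $|H(s)|\ge H(|s|)/\sqrt2$ for $\Re s\ge0$.

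## 2 Gaußian quadratures, Stieltjes strings and reflections

Let $T_m$ be the Lanczos matrix, with diagonal entries $\alpha_i$, off-diagonal entries $\beta_i$ and smallest eigenvalue $\theta_m>0$. As in [1, 3], define positive Stieltjes parameters by $\hat\gamma_1=1$, $\gamma_0^{-1}=0$ and
$$\alpha_i=\frac{\gamma_{i-1}^{-1}+\gamma_i^{-1}}{\hat\gamma_i},\qquad \beta_{i+1}^2=\frac1{\gamma_i^2\hat\gamma_i\hat\gamma_{i+1}}.$$
The string has masses $\hat\gamma_i$ at the points $x_1=0$, $x_{i+1}=x_i+\gamma_i$. Put
$$M_m=\sum_{i\le m}\hat\gamma_i,\qquad \tau_m=\sum_{i\le m}M_i\gamma_i .$$
The polynomials $Q_0=1$, $Q_m(s)=\det(I+sT_m^{-1})$ solve the string equation
$$Q_m-Q_{m-1}=s\gamma_m\sum_{i\le m}\hat\gamma_iQ_{i-1}.\tag{1}$$
Hence $\tau_m=\operatorname{tr}T_m^{-1}\ge1/\theta_m$ and $|Q_m(s)|\le e^{|s|\tau_m}$.

For a real sequence $v$, write
$$\mathcal E_{k,n}(v)=\sum_{k<i\le n}\frac{(v_{i+1}-v_i)^2}{\gamma_i},\qquad \mathcal M_{k,n}(v)=\sum_{k<i\le n}\hat\gamma_iv_i^2 .$$
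Then $\theta_n$ is the minimum of $\mathcal E_{0,n}/\mathcal M_{0,n}$ subject to $v_{n+1}=0$. It is nonincreasing in $n$, and for $m\le n$
$$M_m(x_{n+1}-x_{m+1})\le\frac1{\theta_n}\le\frac1{\theta_m}+\tau_n-\tau_m.\tag{2}$$
For the left inequality, take $v_i=x_{n+1}-\max(x_i,x_{m+1})$. The right one holds because $T_n^{-1}-(T_m^{-1}\oplus0)$ is positive semidefinite.

Deleting the first $m$ masses leaves the *tail* of the string. Its Jacobi matrix is a trailing submatrix of the infinite Lanczos matrix with a reduced first entry, and it is nonnegative. Its spectral measure $\mu_m$ is therefore a probability measure on $[0,\|A\|]$. The admittance of the tail is the terminator
$$Y_m(s)=\hat\gamma_{m+1}\Big(\int\frac{d\mu_m(\lambda)}{\lambda+s}\Big)^{-1}.\tag{3}$$
Taking Schur complements gives the continued fraction
$$F=1/Y_0,\qquad Y_{i-1}=s\hat\gamma_i+f_i(Y_i),\qquad f_i(y)=\frac y{1+\gamma_iy}.\tag{4}$$
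For $y\ge0$,
$$f_i(y)v^2=\min_{v'}\big[(v'-v)^2/\gamma_i+y\,v'^2\big].\tag{5}$$

Replacing $Y_m$ by $H$ in (4) defines an approximation $F_m[H]$. The Gauß, Gauß–Radau and Kreĭn–Nudelman quadratures are, respectively,
$$F_m=F_m[\infty],\qquad \tilde F_m=F_m[0],\qquad F_m[\varphi+\phi\sqrt s\,].$$
Here and below $\phi,\varphi\ge0$ are not both zero. Let
$$Z_m=\frac s{Q_m}\sum_{i\le m}\hat\gamma_iQ_{i-1}.$$
By (1), $Z_m=f_m(Z_{m-1}+s\hat\gamma_m)$ with $Z_0=0$, so $Z_m$ is a terminator. Induction on $m$ gives
$$F_m[H]=F_m+\frac1{Q_m^2\,(H+Z_m)}.\tag{6}$$
For $s>0$ we measure the quality of $H$ by
$$g_m[H]=\frac{|F-F_m[H]|}{\min\{F-F_m,\ \tilde F_m-F\}}.$$

**Definition.** Terminators $H_m$ are *transparent* if $g_m[H_m](\sigma\theta_m)\to0$ for every $\sigma\in[1,2]$.

The next lemma compares $g_m$ with a reflection coefficient. It also shows that the choice of the interval $[1,2]$ does not matter.

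**Lemma 1.** *For $s>0$ and $r=H(s)/Y_m(s)$,*
$$\frac{|r-1|}{r+1}\le g_m[H]=|r-1|\,\frac{\max(Y_m,Z_m)}{rY_m+Z_m}\le\frac{|r-1|}{\min(r,1)}.\tag{7}$$
*The $H_m$ are transparent if and only if $H_m(\sigma\theta_m)/Y_m(\sigma\theta_m)\to1$ locally uniformly for $\sigma\in\mathbb C\setminus(-\infty,0]$.*

*Proof.* Since $F=F_m[Y_m]$, the equality follows from (6), and the inequalities are immediate. The ratios $H_m/Y_m$ omit $(-\infty,0]$, so they form a normal family and Vitali's theorem applies. ∎

**Proposition 1.** *Let $S\subset(0,\infty)$ be a compact interval of positive length. There is $c=c(S,\|A\|)>0$ such that $\max_Sg_m[\varphi+\phi\sqrt s\,]\ge c$ for all $m,\phi,\varphi$.*

*Proof.* Otherwise (3) and (7) give probability measures $\nu_j$ on $[0,\|A\|]$ and numbers $\varphi_j,\phi_j\ge0$ with $(\varphi_j+\phi_j\sqrt s)\int d\nu_j/(\lambda+s)\to1$ on $S$. Along a subsequence, $\nu_j\to\nu$ weakly and the parameters converge. Then $(\int d\nu/(\lambda+s))^{-1}=\varphi+\phi\sqrt s$ on $S$, hence for all $s>0$. The left side is at least $s$, a contradiction. ∎

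Thus on a fixed interval no choice of parameters gives an exponentially growing gain over the better classical rule; compare the discussion in [1, §4.2].

We use two facts about Kreĭn strings, which are described by nondecreasing right-continuous mass functions $[0,\infty)\to[0,\infty]$. The admittance of such a string is the reciprocal of its characteristic function.

* **Scaling.** Multiplying lengths by $q$ and masses by $\vartheta/q$ turns the admittance $Y(s)$ into $Y(\vartheta s)/q$.
* **Kasahara's continuity theorem** [9; see also 14]. Mass functions converge to that of a given string at all its continuity points if and only if the admittances converge to its admittance for every $s>0$.

Each limit string below has a density $\varrho$, and $u''=s\varrho u$ has just one bounded solution up to a factor. The admittance is then $-u'(0)/u(0)$.

## 3 Bessel extension

Let $\tau(y)=\tau_m$ for $M_m\le y<M_{m+1}$, where $M_0=\tau_0=0$.

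**Lemma 2.** *The measure $\mu$ has dimension $d$ if and only if $M_m\to\infty$ and $\tau(y)$ varies regularly at infinity with index $2/d$. In that case, for $\sigma>0$ and $z=\sqrt{2d\sigma}$,*
$$\frac{2\tau_m}{M_m}Z_m(\sigma/\tau_m)\to\frac{zI_{d/2}(z)}{I_{d/2-1}(z)}.\tag{8}$$

This restates a theorem of Eichinger, Lukić and Woracek [11] in terms of the string. The translation is in Appendix A.

Introduce
$$\Psi_d(z)=\frac{zK_{d/2}(z)}{K_{d/2-1}(z)}=z+\frac{d-1}2+\frac{(d-1)(d-3)}{8z}+O(z^{-2}),\quad z\to+\infty.\tag{9}$$
In particular $\Psi_1=z$, $\Psi_3=1+z$ and $\Psi_5=(z^2+3z+3)/(z+1)$. For $m\ge2$, define
$$d_m=\frac{2M_m\tau_m}{\sum_{i\le m}M_i^2\gamma_i}-2>0,\qquad H_m^*(s)=\frac{M_m}{2\tau_m}\,\Psi_{d_m}\big(\sqrt{2d_m\tau_ms}\,\big).\tag{10}$$
The three numbers $M_m,\tau_m,d_m$ are obtained from $T_m$ in $O(m)$ operations.

**Proposition 2.** *Let $\mu$ have dimension $d$. Then $\theta_m\asymp1/\tau_m$, and locally uniformly in $\sigma>0$*
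$$\frac{2\tau_m}{M_m}Y_m(\sigma/\tau_m)\to\Psi_d\big(\sqrt{2d\sigma}\,\big).\tag{11}$$
*Moreover:*

1. *$d_m\to d$, and the $H_m^*$ are transparent terminators.*
2. *For $N\ge1$, transparent terminators that are rational in $\sqrt s$ of degree at most $N$ exist if and only if $d$ is an odd integer and $d\le2N+1$.*

*Proof.* By Lemma 2, $\tau^{(m)}(t):=\tau(tM_m)/\tau_m\to t^{2/d}$ locally uniformly on $[0,\infty)$. Since $\tau$ is constant between consecutive $M_i$, this forces $M_{m+1}\sim M_m$. Choose $k$ with $M_k\sim M_m/2$. By (2),
$$\tau_m\ge1/\theta_m\ge\frac{M_k}{M_m}(\tau_m-\tau_k)\asymp\tau_m .$$

Rescale the tail with $\vartheta=1/\tau_m$ and $q=M_m/\tau_m$. Its mass first exceeds $t-1$ at the position
$$\int_{(1,t]}\frac{d\tau^{(m)}(\eta)}\eta\ \longrightarrow\ \frac2d\int_1^t\eta^{2/d-2}\,d\eta .$$
Put $t=R^d$. The mass functions thus converge to that of the string with mass $R^d-1$ and length element $2R^{1-d}dR$, $R\ge1$. Its equation is $R^{1-d}(R^{d-1}u_R)_R=z^2u$, where $z^2=2d\sigma$. The bounded solution is $R^{1-d/2}K_{d/2-1}(zR)$, so the admittance is $\Psi_d(z)/2$. This shows that $H_m^*$ is a terminator, and the continuity theorem gives (11).

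Next,
$$\frac1{M_m\tau_m}\sum_{i\le m}M_i^2\gamma_i=\int_{(0,1]}t\,d\tau^{(m)}(t)\to\frac2{d+2}.$$
Hence $d_m\to d$, and statement 1 follows from (11) and Lemma 1.

A pointwise limit on an interval of rational functions of degree at most $N$, if analytic, is again such a function. So statement 2 asks when $\Psi_d$ is rational of degree at most $N$. We have $\Psi_d/z=-u'/u$ with $u=z^{1-d/2}K_{d/2-1}(z)$, whose zeros are simple. If $\Psi_d$ is rational, each of the $n$ nonzero poles of $\Psi_d/z$ therefore has residue $-1$. The residue at $0$ is $\Psi_d(0+)=\max(d-2,0)$. Summing residues and using (9),
$$\frac{d-1}2=\max(d-2,0)-n.$$
Hence either $d=1$ and $n=0$, or $d=2n+3$. Conversely, for odd $d$ the Bessel functions are elementary, and $\Psi_d$ is rational of degree $n+1$. ∎

Transparency is tested in a shrinking window, but when a dimension exists this window governs the worst-case error. Let
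$$\|G\|=\sup\{|sG(s)|:\ \Re s\ge0,\ s\ne0\}.$$

**Proposition 3.** *Let $\mu$ have dimension $d$. Then $\|F-F_m\|\asymp\|F-\tilde F_m\|\asymp1/M_m$. Terminators $H_m$ are transparent if and only if $\|F-F_m[H_m]\|=o(1/M_m)$.*

*Proof.* For $s>0$, (5) shows that $Z_m(s)$ is the minimum of $s\mathcal M_{0,m}(v)+\mathcal E_{0,m}(v)$ subject to $v_{m+1}=1$. For such $v$ we have $\mathcal E_{0,m}(v)\ge\theta_m\mathcal M_{0,m}(1-v)$. Therefore $Z_m(s)\ge M_ms\theta_m/(s+\theta_m)$.

Now let $\Re s\ge0$ and $\sigma=|s|/\theta_m$. Then $|Q_m(s)|^2\ge1+\sigma^2$, and (6) gives
$$M_m|s|\,\big|F_m[H]-F_m\big|\le\sqrt2\,\min\Big\{\frac{1+\sigma}{1+\sigma^2},\ \frac{M_m|s|}{H(|s|)}\Big\}.\tag{12}$$
Taking $H=Y_m$ and $H=0$ proves the upper bounds. For $s\in[\theta_m,2\theta_m]$ we have $Y_m\asymp Z_m\asymp sM_m$ and $Q_m\asymp1$. By (6), both classical errors are then $\asymp1/(sM_m)$. This proves the lower bounds and the "if" part.

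Let the $H_m$ be transparent, and apply (12) to $H_m$ and $Y_m$. The first bound is small for large $\sigma$. The second is nondecreasing in $|s|$. By (11), its upper limit in $m$ is small for small $\sigma$, because $z^2/\Psi_d(z)\to0$ as $z\downarrow0$. On the remaining compact range of $\sigma$, the inequality $|H_m|\le|H_m+Z_m|$ and (6) give
$$|F-F_m[H_m]|\le|F-F_m|\,|Y_m/H_m-1|.$$
Lemma 1 completes the proof. ∎

## 4 Transparency of the Kreĭn–Nudelman extension

We now drop the assumption that $\mu$ has a dimension.

**Proposition 4 (main result).** *There exist $\phi_m,\varphi_m\ge0$ for which the terminators $\varphi_m+\phi_m\sqrt s$ are transparent if and only if $\mu$ has dimension $d=1$ or $d=3$. In that case the transparent choices are exactly those with*
$$\phi_m=(1+o(1))\,M_m\sqrt{\frac d{2\tau_m}},\qquad \varphi_m=\Big(\frac{d-1}4+o(1)\Big)\frac{M_m}{\tau_m}.\tag{13}$$
*In particular, transparent terminators $\phi_m\sqrt s$ exist if and only if $\mu$ has dimension $1$.*

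Sufficiency and (13) follow from (11) and Lemma 1, since $\Psi_1=z$ and $\Psi_3=1+z$. For the rest of this section, assume that $H_m=\varphi_m+\phi_m\sqrt s$ are transparent.

The proof of necessity has three steps. First, the damper $\phi_m\sqrt s$ is significant at infinitely many steps. Second, beyond each such step the string is close to an explicit one. Third, this situation persists, and one combination of the parameters obeys a logistic law with two equilibria.

### 4.1 The damper cannot stay negligible

Put $b_m=Y_m(\theta_m)/(M_m\theta_m)$. The first lemma holds for every string. It is a Hardy inequality, proved by the standard device of a Riccati supersolution.

**Lemma 3.** *Let $n\ge m$, $s=\theta_m$ and $\lambda=s\min\{1/2,\ b_m/7\}$. If $e_i:=sY_i'(s)/Y_i(s)\le1/5$ for $m\le i<n$, then*
$$\theta_n\ge\lambda,\qquad \lambda M_n\le Y_n(s).$$

*Proof.* The case $n=m$ is clear. Otherwise, set $W_i=(\frac12-e_i)Y_i(s)$ for $m\le i<n$, and $W_n=Y_n(s)$. Fix $m<i\le n$, and write $t=\gamma_iY_i(s)$ and $h=\frac12-e_i\le\frac12$. Differentiating (4) gives
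$$W_{i-1}+\frac s2\hat\gamma_i=Y_i\,\frac{h+t/2}{(1+t)^2}.$$
For $i=n$, the right side is at most $Y_n/(1+t)=f_n(W_n)$. For $i<n$ we have $h\in[\frac3{10},\frac12]$, so
$$h(1+t)^2-\big(h+\tfrac t2\big)(1+th)=t\big(2h-h^2-\tfrac12\big)+\tfrac12t^2h\ge0.$$
The right side is then at most $hY_i/(1+th)=f_i(W_i)$. In both cases, (5) yields
$$W_{i-1}v_i^2+\lambda\hat\gamma_iv_i^2\le(v_{i+1}-v_i)^2/\gamma_i+W_iv_{i+1}^2.$$
For the first $m$ masses, use $v_i^2\le2(v_i-v_{m+1})^2+2v_{m+1}^2$ to get
$$\lambda\mathcal M_{0,m}(v)\le\frac{2\lambda}{\theta_m}\mathcal E_{0,m}(v)+2\lambda M_mv_{m+1}^2\le\mathcal E_{0,m}(v)+W_mv_{m+1}^2 .$$
Adding these inequalities gives $\lambda\mathcal M_{0,n}(v)\le\mathcal E_{0,n}(v)+Y_n(s)v_{n+1}^2$ for all $v$. The two claims follow on taking $v_{n+1}=0$ and $v\equiv1$, respectively. ∎

**Lemma 4.** *There is $C$ such that $\varphi_m+M_m\theta_m\le C\phi_m\sqrt{\theta_m}$ for infinitely many $m$.*

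*Proof.* Write $U_m=Y_m(\theta_m)$. By Lemma 1 and the form of $H_m$,
$$\limsup_m\frac{Y_m(\sigma\theta_m)}{U_m}\le\sqrt\sigma\quad(\sigma\ge1),\qquad\liminf_m\frac{Y_m(\theta_m/4)}{U_m}\ge\frac12.\tag{14}$$
By (3), the first ratio is at least $\sigma\theta_m/(\theta_m+\|A\|)$. Since $\sigma$ is arbitrary, $\theta_m\to0$.

We next show that $b_m\not\to0$. Suppose that $b_m\to0$. Let $n$ be the first index with $\theta_n\le\theta_m/4$, and put $\delta=x_n-x_{m+1}$ and $\Delta=M_n-M_m$. By (2), $M_m\delta\le1/\theta_{n-1}<4/\theta_m$. Hence $\delta U_m\le4b_m\to0$.

By (4) and (5), $Y_m(s)$ is the minimum of $s\mathcal M_{m,n}(v)+\mathcal E_{m,n}(v)+Y_n(s)v_{n+1}^2$ subject to $v_{m+1}=1$. It follows that
$$\Big(\delta+\frac1{s\Delta}\Big)^{-1}\le Y_m(s)\le s\Delta+Y_n(s).\tag{15}$$
The upper bound comes from $v\equiv1$. For the lower bound, put $\underline v=\min_{m<i\le n}|v_i|$. By Cauchy–Schwarz the functional is at least $s\Delta\underline v^2+(1-\underline v)^2/\delta$, which we minimize over $\underline v$. If $\delta=0$, then $\underline v=1$ and the last term is absent.

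The lower bound at $s=\sigma\theta_m$, combined with (14), gives $\liminf U_m/(\theta_m\Delta)\ge\sqrt\sigma$ for every $\sigma\ge1$. Thus $\theta_m\Delta=o(U_m)$, and in particular $M_n\sim M_m$. The upper bound and (14) now give $Y_n(\theta_m/4)\ge(\frac12-o(1))U_m$. Since $Y_n(s)/s$ is nonincreasing,
$$b_n\ge\frac{4Y_n(\theta_m/4)}{M_n\theta_m}\ge(2-o(1))\,b_m .$$
So every large $m$ is followed by some $n$ with $b_n>b_m$. This is impossible for a positive sequence tending to zero.

Now let $m\to\infty$ along a sequence on which $b_m$ is bounded away from zero, and take $s,\lambda,e_i$ as in Lemma 3. Then $\lambda\asymp s$. Since $\theta_n\to0$, Lemma 3 shows that there is a first $n\ge m$ with $e_n>1/5$. For this $n$, it also gives $\theta_n\asymp s$ and $M_n\theta_n=O(Y_n(s))$.

The convergence in Lemma 1 is locally uniform, so it can be differentiated. Hence
$$Y_n(s)\sim\varphi_n+\phi_n\sqrt s,\qquad \frac{\phi_n\sqrt s}{2(\varphi_n+\phi_n\sqrt s)}=e_n+o(1).$$
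Eventually $\varphi_n<2\phi_n\sqrt s$, and the assertion holds at these indices $n$. ∎

### 4.2 The string beyond a damped step

When $\phi_m>0$, define
$$\omega_m=\frac{M_m\varphi_m}{\phi_m^2},\qquad \ell_m=\frac{M_m^2}{\phi_m^2},\qquad \kappa_m=\frac1{\theta_m\ell_m}.$$

**Lemma 5.** *Let $m\to\infty$ along a sequence on which $q=\phi_m\sqrt{\theta_m}>0$ and*
$$\varphi_m/q\to a<\infty,\qquad M_m\theta_m/q\to y_0<\infty.$$
*Write $\bar M_n=M_n\theta_m/q$ and*
$$w(y)=1+3a(y-y_0),\qquad L(y)=y^2w(y)^{-4/3},\qquad J(y)=\int_{y_0}^yL(\eta)\frac{d\eta}\eta .$$
*Let $y_m\to y\in(y_0,\infty)$. Let $n$ be the first index with $\bar M_n\ge y_m$, or the last with $\bar M_n\le y_m$. Then $\bar M_n\to y$, eventually $\phi_n>0$, and*
$$\omega_n\to\frac{ay}{w(y)},\qquad\theta_m\ell_n\to L(y),\qquad\theta_m(\tau_n-\tau_m)\to J(y),\qquad\limsup\kappa_n\le\frac{1+J(y)}{L(y)}.$$
*If $y>2y_0$, then also $\liminf\kappa_n\ge1/4$.*

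*Proof.* Rescale the tail with $\vartheta=\theta_m$ and the given $q$. By Lemma 1, its admittance tends to $a+\sqrt\sigma$.

Consider the string with density $(1-ax)^{-4}$ on $[0,1/a)$, where $1/0=\infty$. Its bounded solution is $u=(1-ax)\exp(-\sqrt\sigma\,x/(1-ax))$, and
$$-\frac{u'(x)}{u(x)}=\frac a{1-ax}+\frac{\sqrt\sigma}{(1-ax)^2}.\tag{16}$$
Its admittance is therefore $a+\sqrt\sigma$. Its mass function $\mathbf m$ is a continuous increasing bijection from $[0,1/a)$ onto $[0,\infty)$. By the continuity theorem and monotonicity, the rescaled mass functions converge to $\mathbf m$ locally uniformly on $[0,1/a)$.

Their jumps thus tend to zero on compact sets, so $n$ exists and $\bar M_n\to y$. Since $\mathbf m$ is strictly increasing, $q(x_{n+1}-x_{m+1})$ tends to the point $x$ with $\mathbf m(x)=y-y_0$. At this point
$$(1-ax)^{-3}=w(y),\qquad x=\int_{y_0}^yw(\eta)^{-4/3}d\eta .$$
Integrating the mass functions gives
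$$\theta_m(\tau_n-\tau_m)=\sum_{m<i\le n}\bar M_i\,q\gamma_i\to\int_0^x(y_0+\mathbf m(\xi))\,d\xi=J(y).$$
By (2), $1\le\theta_m/\theta_n\le1+J(y)+o(1)$.

The rescaled tail at $n$ converges to the part of the limit string beyond $x$. By the other direction of the continuity theorem and (16),
$$Y_n(\sigma\theta_m)/q\to a\,w(y)^{1/3}+w(y)^{2/3}\sqrt\sigma .$$
Since $\theta_n\asymp\theta_m$, Lemma 1 at step $n$ shows that $H_n(\sigma\theta_m)/q$ has the same limit. Hence $\varphi_n/q\to aw(y)^{1/3}$ and $\phi_n/\phi_m\to w(y)^{2/3}$. This gives the limits of $\omega_n$ and $\theta_m\ell_n$, and the upper bound for $\kappa_n$.

Finally, let $y>2y_0$ and choose $k$ with $\bar M_k\to y/2$. By (2),
$$\frac{\theta_m}{\theta_n}\ge\bar M_k\,q(x_{n+1}-x_{k+1})\to\frac y2\int_{y/2}^yw(\eta)^{-4/3}d\eta\ge\frac{L(y)}4 .\qquad∎$$

### 4.3 The logistic law

*Proof of necessity in Proposition 4.* Call $m$ *good* if
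$$\phi_m>0,\qquad\omega_m\le\tfrac25,\qquad\tfrac15\le\kappa_m\le6 .$$

*There are infinitely many good indices.* By Lemma 4, Lemma 5 applies along some sequence. As $y\to\infty$, the pair $\big(ay/w,\ (1+J)/L\big)$ tends to $(0,\frac12)$ if $a=0$, and to $(\frac13,\frac32)$ if $a>0$. For a sufficiently large fixed $y$, the indices $n$ of Lemma 5 are therefore eventually good.

*Goodness persists.* Any sequence of good indices tending to infinity has a subsequence to which Lemma 5 applies, with
$$y_0^2=\lim1/\kappa_m\in[\tfrac16,5],\qquad ay_0=\omega:=\lim\omega_m\le\tfrac25 .$$
For $y=ty_0$ with $t>1$,
$$\frac{ay}{w(y)}=\frac{\omega t}{1+3\omega(t-1)}<\frac25.\tag{17}$$
As a function of $\log t$, this is the solution of the logistic equation $\dot\omega=\omega(1-3\omega)$.

By (17), $d\log L/d\log y=2-4ay/w\ge\frac25$. Consequently $J\le\frac52L$ and $L(32y_0)\ge4y_0^2\ge\frac23$. Let $m^+$ be the first index with $M_{m^+}\ge32M_m$. Lemma 5 gives
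$$\tfrac14\le\liminf\kappa_{m^+}\le\limsup\kappa_{m^+}\le\tfrac32+\tfrac52=4.$$
The original sequence was arbitrary. Hence $m^+$ is good for every sufficiently large good $m$. Moreover, as $m\to\infty$ through good indices,
$$\frac{M_{m^+}}{M_m}\to32,\qquad\omega_{m^+}=\Phi(\omega_m)+o(1),\qquad\Phi(\omega)=\frac{32\omega}{1+93\omega}.$$

*Only two limits are possible.* Start from a large good $m_1$ and put $m_{k+1}=m_k^+$. Suppose that $\omega_{m_k}\not\to0$. Then $\omega_{m_k}\ge\varepsilon$ infinitely often, for some $\varepsilon\in(0,\frac13)$. Since $\Phi$ is increasing and $\Phi(\varepsilon)>\varepsilon$, this holds for all large $k$. Therefore
$$\frac1{\omega_{m_{k+1}}}-3=\frac1{32}\Big(\frac1{\omega_{m_k}}-3\Big)+o(1),$$
and $\omega_{m_k}\to\frac13$. Set $d=1$ if the limit of $\omega_{m_k}$ is $0$, and $d=3$ if it is $\frac13$.

*The dimension is $d$.* In every subsequential limit along $(m_k)$ we now have $w(ty_0)=1$ if $d=1$, and $w(ty_0)=t$ if $d=3$. In both cases $L(ty_0)=y_0^2t^{2/d}$. Lemma 5 gives, for $t\ge1$,
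$$\frac{\ell_{m_{k+1}}}{\ell_{m_k}}\to32^{2/d},\qquad\frac{\tau(tM_{m_k})-\tau_{m_k}}{\ell_{m_k}}\to\frac d2\,(t^{2/d}-1).$$
The second limit is locally uniform in $t$, by monotonicity. Take $t=M_{m_{k+1}}/M_{m_k}$ and apply the Stolz–Cesàro theorem to get $\tau_{m_k}/\ell_{m_k}\to d/2$. Thus
$$\tau(tM_{m_k})/\tau(M_{m_k})\to t^{2/d}$$
locally uniformly on $[1,\infty)$.

Finally, $M_{m_k}\to\infty$, and every large $y$ lies in some interval $[M_{m_k},33M_{m_k}]$. So $\tau$ varies regularly with index $2/d$. By Lemma 2, $\mu$ has dimension $d$. ∎

## 5 Examples

### 5.1 Diffusion and electromagnetism on infinite grids

Let $A$ be the negative grid Laplacian on $\mathbb Z^k$, with symbol $\sum_j4\sin^2(\xi_j/2)$. For a point source, the Fourier transform gives $\mu[0,\lambda]\sim c\lambda^{k/2}$, so $d=k$.

For the curl–curl operator on the homogeneous three-dimensional Yee grid, let $B$ be a normalized elementary current loop. This field is divergence-free, so $A$ acts on it as the negative grid Laplacian. The squared modulus of its Fourier transform vanishes to second order at $\xi=0$. Hence $d=5$.

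The homogeneous, infinite-grid versions of the two test problems in [1] thus have $d=2$ and $d=5$. Neither admits transparent Kreĭn–Nudelman parameters, while (10) is transparent for both. The Maxwell problem admits a transparent terminator of degree two in $\sqrt s$. The planar problem admits none of bounded degree.

### 5.2 The role of the branch cut

Lebesgue measure on $[0,1]$ has an analytic density and dimension $2$, so it admits no transparent Kreĭn–Nudelman parameters.

The pure point measure $c\sum_{j\ge1}j^{-4}\delta_{j^{-2}}$ satisfies $\mu[0,\lambda]\sim\frac c3\lambda^{3/2}$. Its transfer function is meromorphic away from $0$, yet the parameters (13) are transparent.

### 5.3 The reflection left in other dimensions

Let $\mu$ have dimension $d\ge1$, and use the parameters (13) at $s=z^2/(2d\tau_m)$. Formulas (7), (8) and (11) give the limit of $g_m$ explicitly. The right side of (8) is $z-\frac{d-1}2+O(1/z)$. Together with (9), this gives
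$$\lim_{m\to\infty}g_m=\frac{|(d-1)(d-3)|}{16z^2}+O(z^{-3}),\qquad z\to\infty.$$
For the average $\frac12(F_m+\tilde F_m)$, the corresponding error ratio is $|Y_m-Z_m|/(2\min(Y_m,Z_m))$ by (6). Its limit is $(d-1)/(2z)+O(z^{-2})$.

So for $d>1$ and large $z$, the Kreĭn–Nudelman rule improves on averaging even when it is not transparent. This agrees with the ordering observed in [1].

## 6 Conclusion

For a single source and a bounded operator, the Kreĭn–Nudelman condition can remove the truncation reflection on the scale of the smallest Ritz value exactly in spectral dimensions one and three. These are the two equilibria of the logistic law (17). In both cases the parameters are given asymptotically by the mass of the computed string and $\operatorname{tr}T_m^{-1}$. One further sum estimates the dimension, when it exists, and gives a Bessel termination that is transparent in every dimension.

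The results are asymptotic and carry no rate. Rates under stronger hypotheses, rounding errors and finite exterior grids are not treated here. Nor is the block case, in which different combinations of the sources can have different dimensions.

## Appendix A. Reading the dimension from the Stieltjes parameters

Let $p_j$ be the orthonormal polynomials of $\mu$. Comparing (1) with their recurrence gives
$$p_j(0)^2=\hat\gamma_{j+1},\qquad p_j(\lambda)=p_j(0)Q_j(-\lambda).$$
In particular $M_m=\sum_{j<m}p_j(0)^2\to1/\mu\{0\}$, which is infinite if $\mu$ has a dimension. We may therefore assume that $M_m\to\infty$.

Put $Q(y,s)=Q_m(s)$ for $M_m\le y<M_{m+1}$. The linearly interpolated Christoffel–Darboux kernel, indexed by its value $y$ at $(0,0)$, is
$$\mathsf K_y(\zeta,\xi)=\int_0^yQ(\eta,-\zeta)\,\overline{Q(\eta,-\xi)}\,d\eta .$$
Specialized to our measures and the point $0$, [11, Theorem 1.6] states the following.

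> The measure $\mu$ has a dimension $d$ if and only if there is a regularly varying $h$ of index $\rho>0$ such that $y^{-1}\mathsf K_y(\zeta/h(y),\xi/h(y))$ converges locally uniformly on $\mathbb C^2$, as $y\to\infty$, to a limit other than the constant $1$. In that case $\rho=2/d$, and at $\xi=0$ the limit is ${}_0F_1(\frac d2+1;-c\zeta)$ for some $c>0$.

*Proof of Lemma 2.* Let $\mu$ have dimension $d$. Differentiate the limit in $\zeta$ at $(0,0)$ and use $\partial_sQ(y,0)=\tau(y)$. This gives
$$\int_0^y\tau(\eta)\,d\eta\sim c'\,y\,h(y),\qquad c'>0.$$
By the monotone density theorem [12, Theorem 1.7.2], $\tau$ varies regularly with index $2/d$.

Conversely, let $\tau$ vary regularly with index $2/d$. Then $\tau^y(t):=\tau(ty)/\tau(y)\to t^{2/d}$ uniformly on $[0,1]$. Write $Q(ty,\sigma/\tau(y))=\sum_kc_k^y(t)\sigma^k$. Equation (1) becomes
$$c_0^y=1,\qquad c_{k+1}^y(t)=\int_{(0,t]}\Big(\frac1\eta\int_0^\eta c_k^y(\eta')\,d\eta'\Big)d\tau^y(\eta).$$
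The $c_k^y$ are nondecreasing, averaging preserves uniform convergence, and the measures $d\tau^y$ converge weakly. By induction,
$$c_k^y(t)\to\frac{(d/2)^k}{k!\,(d/2)_k}\,t^{2k/d}$$
uniformly on $[0,1]$, where $(\cdot)_k$ is the rising factorial. The series are bounded by $e^{|\sigma|}$ on $\mathbb C$, so
$$Q(ty,\sigma/\tau(y))\to{}_0F_1\big(\tfrac d2;\tfrac d2\sigma t^{2/d}\big)\tag{18}$$
uniformly for $t\in[0,1]$ and bounded $\sigma$. Hence the kernels converge, with $h=\tau$, to a nonconstant limit. By the quoted theorem, $\mu$ has dimension $d$.

Finally, $Z_m(s)=sQ_m(s)^{-1}\int_0^{M_m}Q(\eta,s)\,d\eta$. With $z^2=2d\sigma$, (18) gives
$$\frac{2\tau_m}{M_m}Z_m(\sigma/\tau_m)\to2\sigma\,\frac{{}_0F_1(\frac d2+1;z^2/4)}{{}_0F_1(\frac d2;z^2/4)}=\frac{zI_{d/2}(z)}{I_{d/2-1}(z)},$$
which is (8). ∎
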